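# A Short Analysis of Contextual Bandits with Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The RegCB algorithms of Foster, Agarwal, Dudík, Luo and Schapire (2018) choose actions using confidence bounds computed by a least-squares oracle. We give short, self-contained proofs of all four of their theorems, including the versions for infinite classes and Massart noise. The three regret theorems reduce to one counting argument, and the guarantee for binary search follows by comparing penalized minimizers. The proofs also give sharper bounds. In particular, for the unchanged algorithm, the disagreement-based rate improves from $T^{3/4}$ to $\widetilde O(\sqrt T)$.

## 1 Introduction

In a contextual bandit problem, a learner sees a context, picks an action, and observes only that action's reward. Foster, Agarwal, Dudík, Luo and Schapire (2018), henceforth FADLS, proposed the RegCB algorithms for the case where the mean reward belongs to a known class. These algorithms keep the predictors that fit the past data and act on the range of their predictions. FADLS prove one theorem about computing this range and three about regret.

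Later work has gone in two directions. One obtains minimax or gap-dependent rates by changing the algorithm (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2020; Foster et al., 2020). The other carries the tools of RegCB to active learning and reinforcement learning (Zhu and Nowak, 2022; Zhu et al., 2023). We know of no later proof of the four theorems themselves. The original proofs use ten lemmas, with parallel developments for product and general classes. They also import a theorem from convex analysis and a uniform martingale inequality that rests on four further lemmas of Krishnamurthy et al. (2019).

In Section 3 we treat the computation of reward ranges. FADLS study a convex value function through its subdifferential and separate out several degenerate cases. We work directly with the predictors that the oracle returns, and no degenerate cases arise.

In Section 4 we treat regret. A predictor still in the version space has total squared error at most some $Q$ over the past rounds. If each of $n$ past rounds contributed at least $v$, then $v\le Q/n$. Taking $v$ proportional to the predictor's squared sup-norm error gives both moment-based theorems. Taking it proportional to the mean squared gap of the predictor's greedy policy gives the disagreement-based theorem. This accounting follows the analysis of Regressor Elimination by Agarwal et al. (2012). For RegCB it bounds the gap of the action played directly, so the noise-level function and tuning parameters of the original proofs are not needed.

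Theorems 1–4 below are numbered as in FADLS and include the full versions in their appendix (their Theorems 5–7). One additive term in their statement of Theorem 2 needs a correction, explained in Section 4.1. The only outside results we use are the inequalities of Markov, Jensen and Azuma–Hoeffding.

## 2 Preliminaries

There are $T\ge2$ rounds and $K\ge2$ actions, forming a set $\mathcal A$. The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are i.i.d. In round $t$ the learner sees $x_t$, draws $a_t\sim p_t(\cdot\mid x_t)$, and observes $r_t(a_t)$. The rule $p_t$ is determined by the earlier rounds, and $\mathbb E_t$ and $\Pr_t$ condition on those rounds. We write $\mathbb E_x$ and $\Pr_x$ for averages over a fresh context. The learner is given a class $\mathcal F$ of predictors $f:\mathcal X\times\mathcal A\to[0,1]$.

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies $f^\star(x,a)=\mathbb E[r(a)\mid x]$ for all $x$ and $a$.

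Let $\pi_f(x)$ be a fixed maximizer of $f(x,\cdot)$, and let $\pi^\star=\pi_{f^\star}$. The gap and the regret are

$$\Delta(x,a)=f^\star(x,\pi^\star(x))-f^\star(x,a),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\big(r_t(\pi^\star(x_t))-r_t(a_t)\big).$$

The *Massart condition* with margin $\gamma>0$ requires $\Delta(x,a)\ge\gamma$ whenever $a\ne\pi^\star(x)$. As in FADLS, the extrema in the definitions below are taken to be attained, and suprema to be measurable. The notation $O(\cdot)$ hides only absolute constants.

**Regression Oracle.** Given finitely many weighted examples, the oracle returns a predictor in $\mathcal F$ that minimizes the weighted square loss.

## 3 Algorithms

Epoch $m$ starts at round $\tau_m=2^{m-1}$, and there are $M=\lfloor\log_2T\rfloor+1$ epochs. For $m\ge2$ let

$$\widehat R_m(f)=\frac1{\tau_m-1}\sum_{s<\tau_m}\big(f(x_s,a_s)-r_s(a_s)\big)^2,\qquad \widehat{\mathcal F}_m(\beta)=\Big\{f\in\mathcal F:\widehat R_m(f)\le\min_{\mathcal F}\widehat R_m+\beta\Big\}.$$

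The first version space is $\mathcal F_1=\mathcal F$. Given tolerances $\beta_m$, the later ones are formed in one of two ways.

- **Option I** applies to a product class $\mathcal F=\mathcal G^{\mathcal A}$. Here $\mathcal F_m=\prod_a\mathcal G_{m,a}$, where $\mathcal G_{m,a}$ contains the $g\in\mathcal G$ that minimize $\frac1{\tau_m-1}\sum_{s<\tau_m}\mathbf 1\{a_s=a\}(g(x_s)-r_s(a))^2$ up to an additive $\beta_m$.
- **Option II** sets $\mathcal F_m=\widehat{\mathcal F}_m(\beta_m)$.

Write $\mathrm{High}_{\mathcal F'}(x,a)$ and $\mathrm{Low}_{\mathcal F'}(x,a)$ for the maximum and minimum of $f(x,a)$ over $f\in\mathcal F'$.

**RegCB.Elimination.** In epoch $m$, play uniformly from

$$A_m(x)=\Big\{a:\mathrm{High}_{\mathcal F_m}(x,a)\ge\max_b\mathrm{Low}_{\mathcal F_m}(x,b)\Big\}.$$

**RegCB.Optimistic.** Play uniformly from $\mathcal A$ before epoch $M_0$. In epoch $m\ge M_0$, play a maximizer of $\mathrm{High}_{\mathcal F_m}(x,\cdot)$, using Option II.

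### 3.1 Efficient Reward-Range Computation

Fix $m\ge 2$, a pair $(x,a)$, a radius $\beta>0$ and a precision $\alpha\in(0,1)$. Put $r=2$ to compute High, or $r=-1$ to compute Low, and define

$$u(f)=|r-f(x,a)|\in[1,2],\qquad R(f)=\widehat R_m(f)-\min_{\mathcal F}\widehat R_m.$$

For $w\ge0$, one oracle call returns a minimizer $f_w$ of $R(f)+\frac w2u(f)^2$. Let $u_w=u(f_w)$.

**BinSearch.**

1. Set $w_L=0$, $w_H=\beta/\alpha$ and $\eta=\alpha\beta/u_0^3$.
2. While $|u_{w_H}-u_{w_L}|>\alpha$ and $w_H-w_L>\eta$, let $w=(w_L+w_H)/2$. Set $w_H=w$ if $R(f_w)\ge\beta$, and $w_L=w$ otherwise.
3. Return $f_{w_H}(x,a)$.

This is Algorithm 3 of FADLS, with the loss and $\beta$ in the same units and with the sign of $\eta$ as in their appendix.

**Theorem 1.** *If $\mathcal F$ is convex, BinSearch makes at most $6+2\log_2(1/\alpha)$ oracle calls. Its output is within $\alpha$ of $\mathrm{High}_{\widehat{\mathcal F}_m(\beta)}(x,a)$ when $r=2$, and within $\alpha$ of $\mathrm{Low}_{\widehat{\mathcal F}_m(\beta)}(x,a)$ when $r=-1$.*

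The proof is in Appendix A.1. Its first step is the classical comparison between penalized and constrained minimizers (Everett, 1963).

## 4 Regret Guarantees

We use the tuning of FADLS and, like them, take High and Low to be computed exactly. Fix $\delta\in(0,1)$ and set

$$\beta_m=\frac{(M-m+1)\,C}{\tau_m-1}.$$

For finite classes,

$$C=16\log\frac{2|\mathcal G|KT^2}{\delta}\quad\text{(Option I)},\qquad C=16\log\frac{2|\mathcal F|T^2}{\delta}\quad\text{(Option II)}.\tag{1}$$

For a class $\mathcal G'$ of functions $\mathcal X\to[0,1]$, an $\varepsilon$-cover on $x_1,\dots,x_T$ is a set of vectors in $\mathbb R^T$ such that each $g\in\mathcal G'$ has $\sum_t|g(x_t)-v_t|\le\varepsilon T$ for some $v$ in the set. Let $N(\mathcal G',\varepsilon)$ be the expected size of a smallest such cover, and put

$$\Gamma(\mathcal G',\varepsilon)=100\,\varepsilon T+320\log\frac{8N(\mathcal G',\varepsilon)KT^2\log T}{\delta}.$$

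With $\mathcal F|_a=\{f(\cdot,a):f\in\mathcal F\}$, the choice for arbitrary classes is

$$C=\inf_{\varepsilon>0}\Gamma(\mathcal G,\varepsilon)\quad\text{(Option I)},\qquad C=\inf_{\varepsilon>0}\sum_a\Gamma(\mathcal F|_a,\varepsilon)\quad\text{(Option II)}.\tag{2}$$

Each theorem below holds with either (1) or (2), and hence with the smaller of the two.

### 4.1 Disagreement-based Analysis

Let $\mathcal F(\varepsilon)=\{f\in\mathcal F:\mathbb E_x\Delta(x,\pi_f(x))\le\varepsilon\}$. For $\mathcal F'\subseteq\mathcal F$, define

$$W_{\mathcal F'}=\mathrm{High}_{\mathcal F'}-\mathrm{Low}_{\mathcal F'},\qquad A_{\mathcal F'}(x)=\bigcup_{f\in\mathcal F'}\operatorname*{arg\,max}_af(x,a).$$

Let $\mathrm{Dis}(\mathcal F')$ be the set of contexts at which two members of $\mathcal F'$ have different sets of maximizers.

**Definition 1 (Disagreement coefficient).**

$$\theta_0=\sup_{u,\varepsilon>0}\ \frac u\varepsilon\,\Pr_x\Big[x\in\mathrm{Dis}(\mathcal F(\varepsilon))\text{ and }W_{\mathcal F(\varepsilon)}(x,a)>u\text{ for some }a\in A_{\mathcal F(\varepsilon)}(x)\Big].$$

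**Theorem 2.** *With probability at least $1-\delta$, RegCB.Elimination with Option I satisfies*

$$\mathrm{Reg}_T=O\Big(\min\Big\{T^{3/4}(C\log T)^{1/4}\sqrt{\theta_0K},\ \ \theta_0K\sqrt{TC}\,\log^{3/2}T\Big\}+\sqrt{T\log(2/\delta)}\Big).$$

*Under the Massart condition, with $\delta=1/T$,*

$$\mathbb E\,\mathrm{Reg}_T=O\Big(\frac{\theta_0K^2C\log^2T\,\log(e/\gamma)}{\gamma}\Big).$$

**Discussion.** FADLS obtain the leading terms $T^{3/4}C^{1/4}\sqrt{\theta_0K\log T}$ and $\theta_0K^2C\log^2T/\gamma^2$. Both follow from Theorem 2, since $\log(e/\gamma)\le1/\gamma$. The improvements come from integrating the disagreement bound over all scales instead of optimizing one scale. This is a familiar device in active learning (see, e.g., Zhu and Nowak, 2022).

The term $\sqrt{T\log(2/\delta)}$ also arises in the proof of FADLS, but their displayed bound has $\log(1/\delta)$ in its place. It is absorbed by their leading term whenever $\theta_0K\ge\sqrt{\log(2/\delta)/T}$. It cannot be removed in general. If $\mathcal G=\{1/2\}$ and two actions have independent fair-coin rewards, then $\theta_0=0$, while $\mathrm{Reg}_T$ is a random walk of order $\sqrt T$.

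### 4.2 Moment-based Analysis

Assume here that $\mathcal F\ne\{f^\star\}$. Let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X\times\mathcal A$, and let

$$U_\lambda(a)=\{x:f^\star(x,a)\ge f^\star(x,b)+\lambda\text{ for all }b\ne a\}.$$

**Definition 2 (Surprise bound and implicit exploration coefficient).** $L_1$ and $L_{2,\lambda}$ are the smallest constants such that every $f\in\mathcal F$ satisfies

$$\|f-f^\star\|_\infty^2\le\frac{L_1}K\sum_a\mathbb E_x\big[(f-f^\star)^2(x,a)\big],$$

$$\|f-f^\star\|_\infty^2\le\frac{L_{2,\lambda}}K\sum_a\mathbb E_x\big[\mathbf 1\{x\in U_\lambda(a)\}\,(f-f^\star)^2(x,a)\big].$$

Both constants are at least $1$.

**Theorem 3.** *With probability at least $1-\delta$, RegCB.Elimination with Option II satisfies*

$$\mathrm{Reg}_T=O\Big(\sqrt{TL_{2,0}\,C\log T}\Big).$$

*Under the Massart condition, with $\delta=1/T$, we have $\mathbb E\,\mathrm{Reg}_T=O(L_{2,0}\,C\log T/\gamma)$.*

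**Theorem 4.** *Let $\lambda\in(0,1)$ and $M_0=2+\lfloor\log_2(1+(2M+3)L_1C/\lambda^2)\rfloor$. With probability at least $1-\delta$, RegCB.Optimistic satisfies*

$$\mathrm{Reg}_T=O\Big(\frac{L_1C\log T}{\lambda^2}+\sqrt{TL_{2,\lambda}\,C\log T}\Big).$$

*Under the Massart condition, with $\delta=1/T$,*

$$\mathbb E\,\mathrm{Reg}_T=O\Big(\frac{L_1C\log T}{\lambda^2}+\frac{L_{2,\lambda}\,C\log T}{\gamma}\,\mathbf 1\{\lambda>\gamma\}\Big).$$

**Discussion.** The terms involving $L_{2,\lambda}$ improve on FADLS by a factor of $\sqrt{\log T}$ in general, and by $\log T$ under the Massart condition. The proofs show more: with high probability, every action that can be played in round $t$, after any warm start, has gap $O(\sqrt{L_{2,\lambda}C\log T/t})$ in every context. The regret bounds are sums of this estimate.

## 5 Conclusion and Discussion

The three regret guarantees for RegCB differ mainly in the lower bound placed on a predictor's squared error per round. The moment-based theorems need only that an optimal action is played with probability at least $1/K$ on the relevant contexts. The disagreement-based theorem also needs the greedy action of each surviving predictor to be played, and this is the only use of nested version spaces. We have not determined whether the dependence on $\theta_0$ and $K$ in Theorem 2 is tight.

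## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. E. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11, 1963.
- D. J. Foster, A. Agarwal, M. Dudík, H. Luo and R. E. Schapire. Practical contextual bandits with regression oracles. ICML, 2018. arXiv:1803.01088.
- D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926, 2020.
- D. J. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.
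- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III and J. Langford. Active learning for cost-sensitive classification. *JMLR*, 20, 2019. arXiv:1703.01014.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699, 2020.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
- V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.
- H. Zhu, R. Wang and J. D. Lee. Provably efficient reinforcement learning via surprise bound. arXiv:2302.11634, 2023.
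- Y. Zhu and R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.

## A Proofs

### A.1 Proofs from Section 3.1

**Proof of Theorem 1.** The initial interval has length at most $8\eta/\alpha^2$ and is halved by each call after the first two. This gives the count.

Call $f$ *feasible* if $R(f)\le\beta$, and let $u_\star$ be the infimum of $u$ over feasible predictors. Write $u_L,u_H$ for the final values of $u_{w_L},u_{w_H}$. We must show that $|u_H-u_\star|\le\alpha$.

Comparing $f_w$ with the feasible predictors gives

$$R(f_w)+\tfrac w2u_w^2\le\beta+\tfrac w2u_\star^2.$$

If $w_H$ was ever updated, then $R(f_{w_H})\ge\beta$, so $u_H\le u_\star$. Otherwise $w_H=\beta/\alpha$, so $u_H^2-u_\star^2\le2\alpha$. Since $u_H+u_\star\ge2$, both cases give $u_H\le u_\star+\alpha$.

It remains to treat $u_H<u_\star$. The predictor $f_{w_L}$ is always feasible, so $u_H<u_\star\le u_L$ and it suffices to show $u_L-u_H\le\alpha$. By the stopping rule we may assume $w_H-w_L\le\eta$. Now $f_{w_H}$ is infeasible, and comparing it with $f_0$ gives $\beta<R(f_{w_H})\le w_Hu_0^2/2$.

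On the convex set $\mathcal F$, the function $R$ is convex and $u$ is affine. Moving from $f_w$ toward any $f\in\mathcal F$ cannot decrease the penalized objective, so

$$R(f)-R(f_w)+wu_w\big(u(f)-u_w\big)\ge0.$$

Apply this with $(w,f)=(w_H,f_{w_L})$ and with $(w,f)=(w_L,f_{w_H})$, add, and divide by $u_L-u_H>0$. The result is $w_Hu_H\ge w_Lu_L$. Hence

$$u_L-u_H\le\frac{(w_H-w_L)\,u_L}{w_H}\le\frac{2\eta\,u_0^2}{2\beta}=\frac\alpha{u_0}\le\alpha.\qquad\blacksquare$$

### A.2 Common Steps for Section 4

Define the excess loss and the squared error of $f$ in round $t$ by

$$Z_t(f)=\big(f(x_t,a_t)-r_t(a_t)\big)^2-\big(f^\star(x_t,a_t)-r_t(a_t)\big)^2,$$

$$V_t(f)=\mathbb E_x\sum_ap_t(a\mid x)\,(f-f^\star)^2(x,a).$$

Let $f^a$ be the predictor that equals $f$ on action $a$ and $f^\star$ on the other actions. Then $Z_t(f)=\sum_aZ_t(f^a)$ and $V_t(f)=\sum_aV_t(f^a)$.

To handle both options at once, we speak of *blocks*. Option II has $J=1$ block, namely $\mathcal F$. Option I has the $J=K$ blocks $\{f^a:f\in\mathcal F\}$, each with at most $|\mathcal G|$ members. Every block contains $f^\star$. Put $Q=2MC$.

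**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for every member $h$ of every block and every interval $I$ of rounds,*

$$\sum_{t\in I}V_t(h)\le2\sum_{t\in I}Z_t(h)+C.$$

**Proof.** We treat the choice (1) here and the choice (2) in Appendix A.5. Factoring the difference of squares and using realizability gives

$$|Z_t|\le1,\qquad\mathbb E_tZ_t=V_t,\qquad\mathbb E_tZ_t^2\le4V_t.\tag{3}$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E_te^{-Z_t/8}\le1-V_t/16\le e^{-V_t/16}$. Therefore $\mathbb E\exp\big(\frac1{16}\sum_{t\in I}(V_t-2Z_t)\big)\le1$. By Markov's inequality, a given pair $(h,I)$ fails with probability at most $e^{-C/16}$. A union bound over all $h$ and at most $T^2$ intervals completes the proof. $\blacksquare$

This is the usual calculation behind Freedman's inequality (Freedman, 1975; Beygelzimer et al., 2011), with the moments (3) from Agarwal et al. (2012). The next lemma merges the two containment lemmas of FADLS.

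**Lemma 2.** *On $\mathcal E$, we have $f^\star\in\mathcal F_M\subseteq\dots\subseteq\mathcal F_1$, and $\sum_{s<\tau_m}V_s(f)\le JQ$ for all $f\in\mathcal F_m$.*

**Proof.** Fix a block $\mathcal H$. Put $S_m(h)=\sum_{s<\tau_m}Z_s(h)$ and $B_m=(M-m+1)C$, and let

$$\mathcal H_m=\Big\{h\in\mathcal H:S_m(h)-\min_{\mathcal H}S_m\le B_m\Big\}.$$

Under Option II, $\mathcal F_m=\mathcal H_m$. Under Option I, $f\in\mathcal F_m$ exactly when each $f^a$ lies in the set $\mathcal H_m$ of its block. It is thus enough to prove the claims for $\mathcal H_m$, with $J=1$.

By Lemma 1, every interval sum of $Z_s(h)$ is at least $-C/2$. Hence $-C/2\le\min_{\mathcal H}S_m\le S_m(f^\star)=0$, and $f^\star\in\mathcal H_m$. If $m\ge2$ and $h\in\mathcal H_m$, then $S_m(h)\le B_m$. It follows that

$$\sum_{s<\tau_m}V_s(h)\le2B_m+C\le Q,\qquad S_{m-1}(h)-\min_{\mathcal H}S_{m-1}\le\Big(B_m+\frac C2\Big)+\frac C2=B_{m-1}.\qquad\blacksquare$$

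We record four facts for use below.

**Counting.** Suppose $\mathcal E$ holds, round $t$ lies in epoch $m$, $f\in\mathcal F_m$ and $v\le1$. Then

$$V_s(f)\ge v\ \text{ for all }s<\tau_m\quad\Longrightarrow\quad v\le3JQ/t.\tag{4}$$

This is trivial for $t=1$. Otherwise it follows from Lemma 2 and $\tau_m-1\ge t/3$.

**Exploration.** If $f\in\mathcal F_m$ and $a$ maximizes $f(x,\cdot)$, then $\mathrm{High}_{\mathcal F_m}(x,a)\ge f(x,a)\ge f(x,b)\ge\mathrm{Low}_{\mathcal F_m}(x,b)$ for all $b$. So in epoch $m$, RegCB.Elimination plays $a$ at $x$ with probability at least $1/K$.

**Gaps.** If $f(x,a)\ge f'(x,\pi^\star(x))$, then adding their difference to $\Delta(x,a)$ shows that

$$\Delta(x,a)\le|f-f^\star|(x,a)+|f'-f^\star|(x,\pi^\star(x)).\tag{5}$$

**Regret.** Let $\rho_t=\mathbb E_t\Delta(x_t,a_t)$, so that $\mathbb E\,\mathrm{Reg}_T=\mathbb E\sum_t\rho_t$. The Azuma–Hoeffding inequality says that adapted variables $X_t\in[-1,1]$ satisfy $\sum_{t\le T}(X_t-\mathbb E_tX_t)\le\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. So if a constant $B$ bounds $\sum_t\rho_t$ on $\mathcal E$, then

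$$\Pr\Big[\mathrm{Reg}_T\le B+\sqrt{2T\log(2/\delta)}\Big]\ge1-\delta,\qquad\mathbb E\,\mathrm{Reg}_T\le B+\delta T/2.\tag{6}$$

### A.3 Proofs from Section 4.1

**Proof of Theorem 2.** Let round $t$ lie in epoch $m$.

*Step 1: surviving predictors have small policy regret.* Assume $\mathcal E$ and take $f\in\mathcal F_m$. Both $f$ and $f^\star$ belong to every earlier version space. So each round $s<\tau_m$ plays each of $\pi_f(x)$ and $\pi^\star(x)$ with probability at least $1/K$. By (5) with $f'=f$,

$$\Delta(x,\pi_f(x))^2\le2K\sum_ap_s(a\mid x)\,(f-f^\star)^2(x,a),$$

the left side being zero if the two actions coincide. Averaging over $x$ and applying (4) with $J=K$ gives $\mathbb E_x\Delta(x,\pi_f(x))^2\le6K^2Q/t$. Thus $\mathcal F_m\subseteq\mathcal F(\varepsilon_t)$ for $\varepsilon_t=K\sqrt{6Q/t}$. Under the Massart condition $\Delta\le\Delta^2/\gamma$, and we may take $\varepsilon_t=6K^2Q/(\gamma t)$.

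*Step 2: a tail bound.* Whether or not $\mathcal E$ holds, we claim that $\mathcal F_m\subseteq\mathcal F(\varepsilon)$ implies

$$\Pr_t\big[\Delta(x_t,a_t)>u\big]\le2\theta_0\varepsilon/u\qquad\text{for all }u>0.$$

Suppose $a\in A_m(x)$ and $\Delta(x,a)>u$. Since $\mathcal F_m$ is a product, some $f\in\mathcal F_m$ attains High at $(x,a)$ and Low at every $(x,b)$ with $b\ne a$. Then $a$ maximizes $f(x,\cdot)$ but not $f^\star(x,\cdot)$. Both predictors lie in $\mathcal F(\varepsilon)$, so $x\in\mathrm{Dis}(\mathcal F(\varepsilon))$ and $a,\pi^\star(x)\in A_{\mathcal F(\varepsilon)}(x)$. By (5), $f$ and $f^\star$ differ by more than $u/2$ at one of these two actions. Definition 1 gives the claim.

*Step 3: integration.* Put $\kappa_t=2\theta_0\varepsilon_t$. On $\mathcal E$,

$$\rho_t\le\int_0^1\min\{1,\kappa_t/u\}\,du\le\min\big\{2\sqrt{\kappa_t},\ 1/T+\kappa_t\log T\big\}.$$

The first estimate uses $\min\{1,y\}\le\sqrt y$, and the second splits the integral at $1/T$. Summing over $t$ and applying (6) proves the high-probability bound.

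Under the Massart condition, the tail probability is constant for $u\in(0,\gamma)$, so on $\mathcal E$ it is at most $\kappa_t/\gamma$ there. Hence $\rho_t\le\kappa_t\log(e/\gamma)$, which sums to the stated bound. Off $\mathcal E$, the same estimate with $\varepsilon=1$ gives $\rho_t\le2\theta_0\log(e/\gamma)$. For $\delta=1/T$ this adds at most $\theta_0\log(e/\gamma)$ to the expected regret. $\blacksquare$

### A.4 Proofs from Section 4.2

**Lemma 3.** *Consider Option II on the event $\mathcal E$. Suppose that in every round $s$, $p_s(a\mid x)\ge1/K$ whenever $x\in U_\lambda(a)$. Then $\|f-f^\star\|_\infty^2\le3L_{2,\lambda}Q/t$ for all $t$ in epoch $m$ and all $f\in\mathcal F_m$.*

**Proof.** By Definition 2, $V_s(f)\ge\|f-f^\star\|_\infty^2/L_{2,\lambda}$ in every round. Apply (4). $\blacksquare$

**Proof of Theorem 3.** Assume $\mathcal E$. Since $f^\star$ lies in every version space, each of its maximizers is always played with probability at least $1/K$. So Lemma 3 applies with $\lambda=0$.

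If $a\in A_m(x)$, then $f(x,a)\ge f'(x,\pi^\star(x))$ for some $f,f'\in\mathcal F_m$. By (5), any action that can be played in round $t$ therefore satisfies

$$\Delta(x,a)\le2\sqrt{3L_{2,0}Q/t}.$$

Summing gives $\sum_t\rho_t\le4\sqrt{3L_{2,0}QT}$. Under the Massart condition the gap vanishes once $t>12L_{2,0}Q/\gamma^2$, so the sum is at most $24L_{2,0}Q/\gamma$. Now apply (6). Its additive terms are absorbed because $L_{2,0}\ge1$ and $C\ge\log(2/\delta)$. $\blacksquare$

**Proof of Theorem 4.** Assume $\mathcal E$, and let $n_0=\tau_{M_0}-1$ be the length of the warm start. The choice of $M_0$ gives $L_1Q/\lambda^2<n_0=O(L_1Q/\lambda^2)$.

Each warm-start round has $V_s(f)\ge\|f-f^\star\|_\infty^2/L_1$. So for $M_0\le m\le M$ and $f\in\mathcal F_m$, Lemma 2 gives $\|f-f^\star\|_\infty^2\le L_1Q/n_0<\lambda^2$.

Let $a$ be the optimistic action at $x$ in such an epoch, and let $f\in\mathcal F_m$ attain its upper bound. Since $f^\star\in\mathcal F_m$, we have $f(x,a)\ge f^\star(x,\pi^\star(x))$. By (5) with $f'=f^\star$,

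$$\Delta(x,a)\le\|f-f^\star\|_\infty<\lambda.$$

On $U_\lambda(b)$, the algorithm thus plays $b$ with probability $1$ after the warm start and $1/K$ during it. Lemma 3 applies, and after the warm start it gives $\Delta(x,a)\le\sqrt{3L_{2,\lambda}Q/t}$. Hence $\sum_t\rho_t\le n_0+2\sqrt{3L_{2,\lambda}QT}$.

Under the Massart condition, the gap after the warm start vanishes once $t>3L_{2,\lambda}Q/\gamma^2$, and it vanishes from the outset if $\lambda\le\gamma$. The sum is then at most $n_0+\mathbf 1\{\lambda>\gamma\}\,6L_{2,\lambda}Q/\gamma$. Apply (6) as before. $\blacksquare$

### A.5 Infinite Classes

It remains to prove Lemma 1 for the choice (2). FADLS import this step from the proof of Theorem 9 of Krishnamurthy et al. (2019), which builds on Liang et al. (2015). We instead reuse the finite-class calculation. We draw two candidate contexts for each round in advance and condition on all of them, which makes the class effectively finite. This is the double sample of Vapnik and Chervonenkis (1971), with selection bits as in Steinke and Zakynthinou (2020).

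**Proof of Lemma 1 for (2).** Fix an action $b$, an interval $I$ and a scale $\varepsilon>0$. Let $\mathcal G'=\mathcal F|_b$ and $g^\star=f^\star(\cdot,b)$. For $g=f(\cdot,b)$, write $Z_t(g)$ and $V_t(g)$ for $Z_t(f^b)$ and $V_t(f^b)$.

Draw $2T$ i.i.d. contexts $y_t^0,y_t^1$ and independent fair bits $\sigma_t$. Run the algorithm on $x_t=y_t^{\sigma_t}$, drawing $r_t$ from its conditional law given $x_t$. The unused contexts $x_t'=y_t^{1-\sigma_t}$ are i.i.d. and independent of the run. Therefore

$$Y_t(g)=p_t(b\mid x_t')\,(g-g^\star)^2(x_t')-2Z_t(g)$$

has conditional mean $V_t(g)-2Z_t(g)$ given the whole run.

Now condition on the array $y$, and take smallest $\varepsilon$-covers of $\mathcal G'$ on $y^0$ and on $y^1$, clipped to $[0,1]$. For a pair $v=(v^0,v^1)$ from these covers, define $Y_t(v)$ by substituting $v_t^i$ for $g(y_t^i)$. The expression $Y_t$ is $4$-Lipschitz in each of these two values. So every $g$ has a pair $v$ with $\sum_{t\in I}|Y_t(g)-Y_t(v)|\le8\varepsilon T$.

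Given $y$ and the earlier rounds, the bit $\sigma_t$ is still fair. Put

$$q=\tfrac12\sum_{i=0,1}p_t(b\mid y_t^i)\big(v_t^i-g^\star(y_t^i)\big)^2.$$

The first term of $Y_t(v)$ lies in $[0,1]$ and has conditional mean $q$. As in (3), $Z_t(v)$ has conditional mean $q$ and second moment at most $4q$. Thus $|Y_t(v)|\le3$, and $Y_t(v)$ has conditional mean $-q$ and second moment at most $2q+32q$. The conditional mean of $e^{Y_t(v)/40}$ is then at most $1-q/40+34q/1600\le1$. Iterating gives $\mathbb E\big[\exp\big(\frac1{40}\sum_{t\in I}Y_t(v)\big)\mid y\big]\le1$.

Sum over the pairs $v$ and average over the independent rows $y^0,y^1$. With Jensen's inequality given the run, we obtain

$$\mathbb E\sup_g\exp\Big(\frac1{40}\sum_{t\in I}\big(V_t(g)-2Z_t(g)\big)\Big)\le\mathbb E\sup_g\exp\Big(\frac1{40}\sum_{t\in I}Y_t(g)\Big)\le e^{\varepsilon T/5}N(\mathcal G',\varepsilon)^2.$$

Apply Markov's inequality and a union bound over the $K$ actions and at most $T^2$ intervals. With probability at least $1-\delta/2$, for all $b$, $I$ and $f\in\mathcal F$,

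$$\sum_{t\in I}\big(V_t(f^b)-2Z_t(f^b)\big)\le8\varepsilon T+80\log\frac{2KT^2N(\mathcal F|_b,\varepsilon)}{\delta}\le\frac14\,\Gamma(\mathcal F|_b,\varepsilon).$$

Choose a deterministic $\varepsilon$ that comes within a factor of $4$ of the infimum in (2). Under Option I, $\mathcal F|_b=\mathcal G$ and this is the lemma. Under Option II, sum over $b$. $\blacksquare$
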